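\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1]{\par\medskip\noindent\textit{Proof of #1}\par\smallskip\noindent}{\hfill$\Box$\par\medskip}
\newcommand{\wh}{\widehat}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE A short consistency proof for classification on\\[4pt] convex sets with missing covariates}\\[12pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\hrulefill

\noindent\textbf{Abstract}\\
A short, self-contained proof is given of the strong consistency of the convex hull classifier of Demirdjian and Mojirsheibani (2018) for data with missing covariates. The sample hulls increase and exhaust the interiors of the supports, so the plug-in rule can be compared with its target decision by decision. All dimensions, convex sets, kernels and bandwidths of the original theorem are covered. The original argument uses a formula for the posterior probabilities that is not among its listed hypotheses. We prove a bound that holds without this formula and gives the theorem when the formula holds. An example shows that the theorem is false if the formula is simply omitted.

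\noindent\hrulefill

\section{Introduction}

Suppose that a label $Y\in\{0,1\}$ is to be predicted from a random vector $W\in\R^m$, and put $\eta(w)=P\{Y=1\,|\,W=w\}$. The error of a classifier $\phi:\R^m\to\{0,1\}$ is $L(\phi)=P\{\phi(W)\neq Y\}$. Conditioning on $W$ shows that any two classifiers satisfy
\begin{equation}\label{identity}
L(\psi)-L(\phi)=E\big[(2\eta(W)-1)(\phi(W)-\psi(W))\big].
\end{equation}
The smallest error $L^*$ is therefore attained by the \textit{Bayes classifier} $I\{\eta>1/2\}$. A rule $\phi_n$ built from an iid sample $D_n$ has error $L_n(\phi_n)=P\{\phi_n(W)\neq Y\,|\,D_n\}$, and is called strongly consistent when $L_n(\phi_n)\to L^*$ almost surely. Devroye et al.\ (1996) give the general theory.

When each class is uniform on an unknown convex set, it is natural to estimate the sets by convex hulls; see Rasson and Granville (1996) for geometric rules of this kind. Demirdjian and Mojirsheibani (2018), cited below as DM, allow a block of covariates to be missing, both from the sample and from the point to be classified. Their rule combines four convex hulls with kernel estimates of the missingness probabilities, and their main result (DM, Theorem 5) is its strong consistency. Their proof, the only one we know of, first obtains Hausdorff convergence of the hull of a binomial number of points by a covering argument. It passes to volumes by a theorem of Beer (1974) and then bounds differences of posterior ratios. It ends by quoting an inequality of Mojirsheibani and Montazeri (2007) and the strong consistency of kernel regression (Gy\"orfi et al.\ (2002)).

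The proof given here needs none of these results. Along a single data sequence the hulls are nested, so one application of the separating hyperplane theorem gives convergence in volume, and the random group sizes play no role. After the data sequence is fixed, the plug-in rule and its target can disagree only on a set of vanishing volume or near a tie. Apart from separation and basic measure theory, the proof quotes only McDiarmid's inequality.

The statement of the theorem needs one qualification. DM assume uniformity given the class \textit{and} the missingness indicator. In deriving their optimal rule, and again in proving consistency, they use the posterior formula (\ref{posterior}) below, which corresponds to uniformity given the class alone. The formula does not follow from their listed assumptions and has to be counted as a hypothesis. Our Theorem \ref{main} gives a bound under the listed assumptions alone, and it gives the full conclusion of DM whenever (\ref{posterior}) holds. We show by example that their conclusion can fail otherwise, even if their target rule is optimal.

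The ingredients are classical. Consistency of the convex hull is well known, and far sharper results are surveyed by Brunel (2018). Lemma \ref{kernel} is a local form of a theorem of Devroye (1983), and its proof by bounded differences follows Devroye (1991). Comparing the estimation error with the margin of a decision is standard for plug-in rules; see Glick (1972) and Devroye et al.\ (1996, Chapter 2). So is treating each missingness pattern separately; see, for example, Reyero Lobo et al.\ (2024). Our contribution is the short route to the theorem, together with the correction to its statement.

Section 2 contains two lemmas on estimation. Section 3 compares a plug-in rule with its target when nothing is missing. Section 4 deduces the main theorem and then gives the example.

\section{Estimation}

Throughout, $\mu$ is Lebesgue measure in the appropriate dimension. Let $(W_i,\xi_i)$, $i\geq1$, be iid in $\R^m\times\{0,1\}$, where $\xi_i=1$ marks the observations in the group of interest. Assume that the measure $A\mapsto P\{W_1\in A,\ \xi_1=1\}$ has a density $f$. We estimate first the support of $f$ and then $f$ itself.

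\begin{lemma}\label{hull}
Let $S\subset\R^m$ be convex with $0<\mu(S)<\infty$, and suppose that $f$ is positive on $S$ and zero elsewhere. Let $\wh S_n$ be the convex hull of $\{W_i: i\leq n,\ \xi_i=1\}$. Then, almost surely, $\wh S_n\subset S$ for all $n$ and $\mu(S-\wh S_n)\to0$.
\end{lemma}

\begin{pf}{Lemma \ref{hull}}
Almost surely, all marked points lie in $S$, and each of the countably many balls in $S$ with rational center and radius contains a marked point. The hulls increase, so their union $U\subset S$ is convex. If an interior point $w$ of $S$ were not in $U$, some open half-space with $w$ on its boundary would miss $U$. This is impossible, since the half-space contains one of the balls. Thus $U$ contains the interior of $S$. Taking the origin in that interior, we get $tS\subset U$ for $0<t<1$, and so $\lim\mu(\wh S_n)=\mu(U)\geq t^m\mu(S)$. Let $t\uparrow1$.
\end{pf}

Next, let $K\geq0$ satisfy $\int K=1$ and $\int K^2<\infty$. For a bandwidth $h=h_n>0$, put
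\begin{equation}\label{fhat}
\wh f(w)=\frac1{nh^m}\sum_{i=1}^n\xi_i\,K\Big(\frac{W_i-w}{h}\Big).
\end{equation}
We use the inequality of McDiarmid (1989): if $J$ is a function of $n$ independent random elements, and changing any one of them changes $J$ by at most $c$, then $P\{J-EJ\geq\epsilon\}\leq\exp(-2\epsilon^2/(nc^2))$ for every $\epsilon>0$.

\begin{lemma}\label{kernel}
If $h\to0$, $nh^m\to\infty$ and $\mu(A)<\infty$, then $J_n:=\int_A|\wh f-f|\to0$ almost surely.
\end{lemma}

\begin{pf}{Lemma \ref{kernel}}
A change of variables gives $E\wh f(w)=\int K(u)f(w+hu)\,du$ and $\int\operatorname{Var}\wh f(w)\,dw\leq(nh^m)^{-1}\int K^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
EJ_n\leq\int K(u)\,\|f(\cdot+hu)-f\|_1\,du+\Big(\frac{\mu(A)\int K^2}{nh^m}\Big)^{1/2}\longrightarrow0,
\]
where the first term vanishes by continuity of translation in $L^1$ and dominated convergence. Changing one pair $(W_i,\xi_i)$ changes $J_n$ by at most $2/n$. Hence $P\{J_n-EJ_n\geq\epsilon\}\leq e^{-n\epsilon^2/2}$, and the Borel--Cantelli lemma applies.
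\end{pf}

\section{Classification with Complete Covariates}

Let $S_0,S_1\subset\R^m$ have finite positive measure, and write $O=S_0\cap S_1$. Suppose that, given $Y=y$, the vector $W$ has a density that vanishes off $S_y$. For measurable weight functions $a_0,a_1$, define
\begin{equation}\label{rule}
\Delta(w)=\frac{a_1(w)}{\mu(S_1)}-\frac{a_0(w)}{\mu(S_0)},
\qquad
\phi(w)=\begin{cases}
1&\text{if } w\in S_1-S_0,\\
0&\text{if } w\in S_0-S_1,\\
I\{\Delta(w)>0\}&\text{if } w\in O.
\end{cases}
\end{equation}
Define $\wh\Delta$ and $\phi_n$ in the same way from sets $\wh S_y$ and weights $\wh a_y$ that depend on $n$. Outside $\wh S_0\cup\wh S_1$ the rule $\phi_n$ may be arbitrary. In the next theorem these sets and weights are nonrandom; we shall apply it to one data sequence at a time.

\begin{theorem}\label{compare}
For $y=0,1$, suppose that $\wh S_y\subset S_y$, that $\mu(S_y-\wh S_y)\to0$, and that $\wh a_y\to a_y$ in Lebesgue measure on $O$. Then
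\begin{equation}\label{bound}
\limsup_{n\to\infty}|L(\phi_n)-L(\phi)|\leq E\big[\,|2\eta(W)-1|\,I\{W\in O,\ \Delta(W)=0\}\big].
\end{equation}
\end{theorem}

\begin{pf}{Theorem \ref{compare}}
Fix $\epsilon>0$. The hypotheses give $\wh\Delta\to\Delta$ in measure on $O$, so the set
\[
R_n=(S_0-\wh S_0)\cup(S_1-\wh S_1)\cup\{w\in O:|\wh\Delta(w)-\Delta(w)|>\epsilon\}
\]
has $\mu(R_n)\to0$. As $W$ has a density, $P\{W\in R_n\}\to0$. A point $w\in(S_0\cup S_1)-R_n$ falls under the same case of (\ref{rule}) for both rules, and they can disagree there only if $w\in O$ and $|\Delta(w)|\leq\epsilon$. By (\ref{identity}),
\[
|L(\phi_n)-L(\phi)|\leq P\{W\in R_n\}+E\big[\,|2\eta(W)-1|\,I\{W\in O,\ |\Delta(W)|\leq\epsilon\}\big].
\]
Let $n\to\infty$ and then $\epsilon\downarrow0$.
\end{pf}

The rule $\phi$ almost surely makes no error off $O$. Consequently, if
\begin{equation}\label{sign}
\operatorname{sgn}(2\eta(W)-1)=\operatorname{sgn}\Delta(W)\quad\text{almost surely on }\{W\in O\},
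\end{equation}
where $\operatorname{sgn}0=0$, then $\phi$ is optimal and the right side of (\ref{bound}) is zero.

For uniform classes on convex sets, Bayes' formula gives (\ref{sign}) with $a_y=P\{Y=y\}$. Lemma \ref{hull}, the strong law and Theorem \ref{compare} then show that the rule built from the hulls and the class frequencies is strongly consistent. This is Theorem 3 of DM.

\section{Classification with Missing Covariates}

Now let $Z=(X,V)\in\R^d\times\R^s$, and let $\delta$ be the indicator that $V$ is observed. When $\delta=j$ we see $Z^{(j)}$, where $Z^{(1)}=Z$ and $Z^{(0)}=X$. A classifier is a pair of rules $\phi(\cdot,j)$, $j=0,1$. Its error is $P\{\phi(Z^{(\delta)},\delta)\neq Y\}$, and it is optimal when each of the two rules is optimal conditionally on $\delta=j$. The data come from iid copies $(Z_i,Y_i,\delta_i)$ of $(Z,Y,\delta)$.

For $y=0,1$, let $\C_y\subset\R^{d+s}$ be convex and let $\C_y'$ be its projection on $\R^d$, both of finite positive measure. Put $S_{1y}=\C_y$, $S_{0y}=\C'_y$, $O_j=S_{j0}\cap S_{j1}$ and $p_y=P\{Y=y\}$. We make two assumptions.
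\begin{itemize}
\item[(A)] Each event $\{\delta=j,Y=y\}$ has probability $\pi_{jy}>0$. Given this event, $Z^{(j)}$ has a density that is positive on $S_{jy}$ and zero elsewhere.
\item[(B)] The block $V$ is missing at random:
\[
P\{\delta=j\,|\,Z,Y=y\}=P\{\delta=j\,|\,X,Y=y\}=:q_{jy}(X).
\]
\end{itemize}
DM work in the special case where the four densities in (A) are uniform. They also assume that $q_{11}$ is bounded away from $0$ and $1$, which we do not need.

Their target rule $\phi$ (DM, equation (4.6)) is, for each $j$, the rule (\ref{rule}) with sets $S_{jy}$ and weights $a_{jy}(w)=p_y\,q_{jy}(x)$, where $x$ denotes the first $d$ coordinates of $w$. Write $\Delta_j$ for the corresponding difference. Their plug-in rule $\phi_n$ uses the convex hulls $\wh S_{jy}$ of $\{Z_i^{(j)}:i\leq n,\ \delta_i=j,\ Y_i=y\}$ and the weights $\wh a_{jy}=\wh p_y\,\wh q_{jy}$. Here $\wh p_y$ is the sample frequency of class $y$ and
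\begin{equation}\label{qhat}
\wh q_{1y}(x)=\frac{\sum_{i\leq n:\,Y_i=y}\delta_i\,K((X_i-x)/h_n)}{\sum_{i\leq n:\,Y_i=y}K((X_i-x)/h_n)},
\qquad \wh q_{0y}=1-\wh q_{1y},
\end{equation}
with $0/0=0$. DM classify points outside both hulls by weighted distance; we allow any choice there. By Lemma \ref{hull}, conventions for empty hulls or hulls of volume zero almost surely affect only finitely many $n$.

The kernel $K\geq0$ is \textit{regular} if, for some ball $B$ centered at the origin, $\inf_BK>0$ and $K^*(x)=\sup_{x+B}K$ is integrable. In that case $0<\int K\leq\int K^*<\infty$. Also $K(u)\mu(B)\leq\int_{u+B}K^*\leq\int K^*$, so $K$ is bounded and $\int K^2<\infty$. A constant factor in $K$ does not change (\ref{qhat}), so we may assume $\int K=1$, as in Lemma \ref{kernel}.

Finally, the posterior formula that DM use in their equations (4.4) and (4.5), and in the proof of their Theorem 5, is
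\begin{equation}\label{posterior}
P\{Y=y\,|\,Z^{(j)}=w\}=\frac{p_y/\mu(S_{jy})}{p_0/\mu(S_{j0})+p_1/\mu(S_{j1})}
\quad\text{for a.e. } w\in O_j,\quad j,y\in\{0,1\}.
\end{equation}
Put $\eta_j(w)=P\{Y=1\,|\,Z^{(j)}=w,\ \delta=j\}$, and let $T_j=\{w\in O_j:\Delta_j(w)=0\}$ be the set of ties. Part (ii) of the following result is the main theorem of DM.

\begin{theorem}\label{main}
Assume (A) and (B). Let $K$ be regular, $h_n\to0$ and $nh_n^d\to\infty$.
\begin{itemize}
\item[(i)] Almost surely,
\[
\limsup_{n\to\infty}|L_n(\phi_n)-L(\phi)|\leq\sum_{j=0}^1E\big[\,|2\eta_j(Z^{(j)})-1|\,I\{\delta=j,\ Z^{(j)}\in T_j\}\big].
\]
In particular, $L_n(\phi_n)\to L(\phi)$ almost surely if ties have probability zero.
\item[(ii)] If (\ref{posterior}) holds, then, with or without ties, $\phi$ is optimal and $L_n(\phi_n)\to L(\phi)=L^*$ almost surely.
\end{itemize}
\end{theorem}

\begin{pf}{Theorem \ref{main}}
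Let $f_{jy}$ be the density of $A\mapsto P\{X\in A,\ \delta=j,\ Y=y\}$, and let $\wh f_{jy}$ be its estimate (\ref{fhat}), with $W_i=X_i$ and $\xi_i=I\{\delta_i=j,Y_i=y\}$. On $\C_y'$ we have $f_{0y}>0$ and
\[
q_{1y}=\frac{f_{1y}}{f_{0y}+f_{1y}},\qquad \wh q_{1y}=\frac{\wh f_{1y}}{\wh f_{0y}+\wh f_{1y}}.
\]
Fix a data sequence along which $\wh p_y\to p_y$ and the conclusions of Lemmas \ref{hull} and \ref{kernel} hold for all four groups, with $S=S_{jy}$ and $A=\C'_y$. Almost every sequence qualifies.

On a set of finite measure, convergence in measure is preserved by sums, products, and quotients whose limiting denominator is nonzero. Hence $\wh a_{jy}\to a_{jy}$ in measure on $\C'_y$. The same holds on $\C_y$, because Lebesgue measure on $\C_y$ projects to a finite, absolutely continuous measure on $\C_y'$. Theorem \ref{compare} therefore applies to the law of $(Z^{(j)},Y)$ given $\delta=j$. Multiplying (\ref{bound}) by $P\{\delta=j\}$ and summing over $j$ proves (i).

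For (ii), assumption (B) and (\ref{posterior}) give, for a.e.\ $w\in O_j$,
\[
P\{\delta=j,Y=y\,|\,Z^{(j)}=w\}=q_{jy}(x)\,P\{Y=y\,|\,Z^{(j)}=w\}=c_j\,\frac{a_{jy}(w)}{\mu(S_{jy})},
\]
where $c_j>0$ does not depend on $y$. Subtracting the case $y=0$ from the case $y=1$ yields
\[
P\{\delta=j\,|\,Z^{(j)}=w\}\,(2\eta_j(w)-1)=c_j\,\Delta_j(w).
\]
Given $\delta=j$, the first factor is almost surely positive, so (\ref{sign}) holds. Thus $\phi$ is optimal and the bound in (i) is zero.
\end{pf}

This completes the proof of the main theorem. The rest of the section concerns the uniform model without (\ref{posterior}).

\medskip\noindent\textbf{Example.}
Let $d=s=1$ and $b(x)=\min(1+2x,2)$, and take
\[
\C_0=\{(x,v):0\leq x\leq1,\ 0\leq v\leq b(x)\},\qquad \C_1=[0,1]\times[3,4].
\]
For a parameter $t\in[1/4,4/15)$, set
\[
\pi_{00}=\tfrac{8}{30},\qquad\pi_{10}=\tfrac7{30},\qquad\pi_{01}=t,\qquad\pi_{11}=\tfrac12-t.
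\]
Let the four densities in (A) be uniform. Given $\delta=0$, $X=x$ and $Y=y$, let the unobserved $V$ be uniform on the section of $\C_y$ above $x$. Then $V$ and $\delta$ are conditionally independent given $(X,Y)$, so (B) holds. Since $q_{11}=1-2t$, all the listed assumptions of DM are satisfied.

The sets $\C_0$ and $\C_1$ are disjoint, so $\phi$ makes no error when $\delta=1$. When $\delta=0$, both classes are uniform on $[0,1]$ and $\pi_{00}>\pi_{01}$, so the optimal decision is $0$. Every classifier $\psi$ thus satisfies
\begin{equation}\label{excess}
L(\psi)-L^*\geq\big(\tfrac4{15}-t\big)\,\mu\{x\in[0,1]:\psi(x,0)=1\}.
\end{equation}
As $\mu(\C_0)=7/4$, we have $f_{10}=4b/30$ and $f_{00}=8/30$ on $[0,1]$. Hence $q_{00}=2/(2+b)$, and since $p_0=p_1=1/2$,
\[
\Delta_0(x)=t-\frac1{2+b(x)}\leq t-\frac14,\qquad\text{with equality on }[\tfrac12,1].
\]
If $t>1/4$, then $\phi(x,0)=1$ on $[1/2,1]$, so $\phi$ is not optimal.

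If $t=1/4$, then $\phi$ is optimal, but $\phi_n$ is not consistent. To see this, let $K$ be the indicator of $[-1/2,1/2]$, let $h\to0$ with $nh\to\infty$, and fix $x\in(1/2,1)$. For large $n$ the window $[x-h/2,x+h/2]$ lies in $(1/2,1)$, where $q_{00}=q_{01}=1/2$. Given all the pairs $(X_i,Y_i)$, the $\delta_i$ of the points in the window are then independent fair coins. The numbers of these points in classes $0$ and $1$, divided by $nh$, tend in probability to $8/15$ and $1/2$. By the central limit theorem, $\sqrt{nh}\,(\wh q_{01}(x)-\wh q_{00}(x))$ has a nondegenerate centered normal limit.

Moreover, $\wh p_y=1/2+O_P(n^{-1/2})$, and the sample ranges satisfy $\mu(\wh S_{0y})=1-O_P(n^{-1})$. Therefore
\[
\sqrt{nh}\,\wh\Delta_0(x)=\tfrac12\sqrt{nh}\,\big(\wh q_{01}(x)-\wh q_{00}(x)\big)+O_P(\sqrt h).
\]
The point $x$ lies in both hulls with probability tending to one, so $P\{\phi_n(x,0)=1\}\to1/2$. By (\ref{excess}), Fubini's theorem and Fatou's lemma,
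\[
\liminf_{n\to\infty}E\,L_n(\phi_n)-L^*\geq\frac1{60}\cdot\frac12\cdot\frac12>0.
\]
Since errors are bounded, $L_n(\phi_n)$ does not converge to $L(\phi)=L^*$ even in probability.

\medskip
A change of weights restores consistency throughout the uniform model, and it makes the kernel unnecessary.

\begin{corollary}\label{frequencies}
Assume (A) with uniform densities. Let $\psi_n$ be defined like $\phi_n$, but with the weights $\wh\pi_{jy}=n^{-1}\sum_{i\leq n}I\{\delta_i=j,Y_i=y\}$. Then $L_n(\psi_n)\to L^*$ almost surely. Neither (B) nor (\ref{posterior}) is required.
\end{corollary}

\begin{pf}{Corollary \ref{frequencies}}
Given $\delta=j$, the posterior probability of class $y$ on $O_j$ is proportional to $\pi_{jy}/\mu(S_{jy})$. Thus (\ref{sign}) holds for the weights $\pi_{jy}$. Apply Lemma \ref{hull}, the strong law and Theorem \ref{compare} for $j=0,1$.
\end{pf}

\section*{References}
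\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Beer, G. (1974). The Hausdorff metric and convergence in measure. \textit{Michigan Math. J.} 21, 63--64.
\item Brunel, V.-E. (2018). Methods for estimation of convex sets. \textit{Statist. Sci.} 33, 615--632. arXiv:1709.03137.
\item Demirdjian, L. and Mojirsheibani, M. (2018). Classification on convex sets in the presence of missing covariates. arXiv:1805.00450.
\item Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \textit{Ann. Statist.} 11, 896--904.
\item Devroye, L. (1991). Exponential inequalities in nonparametric estimation. In G. Roussas (ed.), \textit{Nonparametric Functional Estimation and Related Topics}, 31--44. Kluwer.
\item Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \textit{A Probabilistic Theory of Pattern Recognition}. Springer.
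\item Glick, N. (1972). Sample-based classification procedures derived from density estimators. \textit{J. Amer. Statist. Assoc.} 67, 116--122.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \textit{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\item McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics, 1989}, 148--188. Cambridge University Press.
\item Mojirsheibani, M. and Montazeri, Z. (2007). Statistical classification with missing covariates. \textit{J. R. Stat. Soc. Ser. B} 69, 839--857.
\item Rasson, J.-P. and Granville, V. (1996). Geometrical tools in classification. \textit{Comput. Statist. Data Anal.} 23, 105--123.
\item Reyero Lobo, A. D., Ayme, A., Boyer, C. and Scornet, E. (2024). A primer on linear classification with missing data. arXiv:2405.09196.
\end{list}

\end{document}
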